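# Limits of Decentralized Attribution under Random Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized attribution gives each user of a generative model a linear verifier, and obtains robustness by training against random post-processes. This paper bounds what any such training can achieve when a single-channel image with $d$ pixels undergoes a uniformly random cyclic translation, followed by Gaussian noise of level $\sigma$.

For any data and at least three users, a small attribution error $\delta$ requires distortion of order $\sigma\sqrt{\log(1/\delta)}/\delta$. This order is attained for sub-Gaussian data in high dimension.

Next, suppose that the data have a bounded spectrum and that users may add power $P\sigma^2$ at each frequency. The largest number $N$ of exclusively attributable users then satisfies $\log N\sim\frac{\delta}{1-\delta}\cdot\frac P2$ as $P\to\infty$, provided $d$ is large in terms of $P$. The upper bound holds for every $d$.

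If only the total distortion is limited, to a constant per pixel, then for sub-Gaussian data and small fixed $\delta$ we place $\log N$ between the orders $d^{1/3}$ and $\sqrt{d\log d}$. This last gap remains open. Our constructions use verifiers with a bias term.

## 1 Introduction

Kim, Ren and Yang [1] proposed tracing generated images to their source through one linear verifier per user. To withstand post-processing, they keep the verifier fixed and retrain the user's generator against a distribution of post-processes. Their experiments show that this costs generation quality. They give no theory for the trade-off, and their published version also leaves the capacity of keys open.

Existing defenses against geometric post-processes are nonlinear: they search over transformations [2], use quadratic statistics [3], or register the image against a template [4]. The protocol of [1] does none of this, and it asks only for success on *most* post-processes. We show that the tolerated failures are the resource on which this protocol runs. A linear verifier that must survive every translation sees only brightness. One that may fail on a $\delta$ fraction of translations can support exponentially many users, and we determine the exponent under a spectral budget.

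**Problem formulation** Images are real functions on $\mathbb Z_n^2$, with $d=n^2\ge4$ pixels. The root model outputs $X_0=G_0(z)$, and user $i\in\{1,\dots,N\}$ outputs $X_i=G_i(z)=X_0+\Delta_i$. All outputs have finite second moments. The verifiers receive
$$Y_i=T_tX_i+\sigma Z,\qquad (T_tx)(p)=x(p-t),$$
where $t$ is uniform on $\mathbb Z_n^2$, $Z$ is standard Gaussian, and $z,t,Z$ are independent. Verifier $i$ accepts $y$ if $\phi_i^Ty>b_i$. The verifiers of [1] have $b_i=0$, so our impossibility results cover them.

The *distinguishability* of model $i$ is the mean of the probabilities that verifier $i$ accepts $Y_i$ and that it rejects $Y_0$. The preprint version of [1] measures *attributability* by
$$A=1-\frac1{2N(N-1)}\sum_{i\ne j}e_{ij},\qquad e_{ij}=\Pr(i\text{ rejects }Y_i)+\Pr(i\text{ accepts }Y_j).\tag{1}$$
This average tolerates users who share a key, so it cannot define a capacity. For that purpose we use the *exclusive attributability* of the published version:
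$$A_{\rm ex}=\frac1N\sum_i\Pr(Y_i\in R_i),\qquad R_i=\{y:\ i\text{ accepts }y\text{ and all other verifiers reject it}\}.\tag{2}$$

Generation quality is measured in two ways.

- The *distortion* $\varepsilon$ is given by $\varepsilon^2=\max_i\mathbb E\|\Delta_i\|^2$. This is the quantity penalized in the training objective of [1].
- The models have *spectral budget* $P$ if $\mathbb E|\hat\Delta_i(\omega)|^2\le P\sigma^2$ for all $i$ and all frequencies $\omega$. This implies $\varepsilon^2\le P\sigma^2d$ and also excludes strong periodic patterns.

The data have *spectrum at most $s^2$* if $\mathbb E|\hat X_0(\omega)|^2\le s^2$ for all $\omega\neq0$. They are *$s$-sub-Gaussian* if $\mathbb E\exp(u^TX_0)\le\exp(s^2\|u\|^2/2)$ for all $u\perp\mathbf 1$, which is a stronger condition. Stationary Gaussian fields with bounded spectrum satisfy both. Neither condition restricts brightness.

We ask: *how accurately, and for how many users, can linear verifiers attribute an image whose position is unknown?*

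**Contributions**

1. For the metric (1) and $N\ge3$, we prove a distortion lower bound that holds for all data. It is tight up to a constant for sub-Gaussian data with $s=O(\sigma)$ and large $d$ (Theorem 1).
2. For data with bounded spectrum, we find the capacity of keys under a large spectral budget in high dimension, including its leading constant (Theorem 2).
3. Under a distortion budget, we bound the capacity from both sides (Theorem 3). For sub-Gaussian data, the bounds match up to constants for polynomially many users, in the range stated in Corollary 1.

**Notations** We write $\mu(x)$ for the mean pixel value and $x^\perp=x-\mu(x)\mathbf 1$. The Fourier transform $\hat x$ of an image is unitary, and $e(\theta)=\exp(2\pi\mathrm i\theta)$. For $\theta\in\mathbb R/\mathbb Z$, $|\theta|$ is the distance to $0$. The standard normal distribution function is $\Phi$, and $\nu^2=\sigma^2+s^2$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

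## 2 Limits on Attributability, Capacity, and Generation Quality

### 2.1 A toy case

Remove the noise, and let $X_0=0$, so that user $i$ outputs a fixed image $x_i$ (proof in Appendix A).

**Proposition 1.** *If $T_tx_i\in R_i$ for all $i$ and all $t$, then $N\le2$. If $n$ is prime, there is a scheme with $N=n+1$ in which each user fails on only a $1/n$ fraction of translations.*

In the second scheme each user draws a line on the image, and the key is the *negative* of that line, with brightness removed. The verifier's score averages to zero over $t$, as it must. However, all of its negative mass lies on a few translations, and it equals a positive constant on the rest. Under noise, this concentration has a price.

### 2.2 The noisy case

**Attributability** The first result prices accuracy in the metric (1) (proof in Appendix C).

**Theorem 1.** *Let $0<\delta\le1/200$.*

*(a) For any data and any $N\ge3$, $A\ge1-\delta$ implies*
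$$\varepsilon\ \ge\ \frac{\sigma\,\Phi^{-1}(1-72\delta)}{360\,\delta}\ \ge\ c\,\frac{\sigma\sqrt{\log(1/\delta)}}{\delta}.$$

*(b) If the data are $s$-sub-Gaussian and $d\ge C\delta^{-5}$, then for every $N\ge3$ there is a scheme with $A\ge1-\delta$ and $\varepsilon\le C\nu\sqrt{\log(1/\delta)}/\delta$.*

**Remarks.** (1) Without translation, orthogonal keys reach error $\delta$ on such data with distortion $O(\nu\sqrt{\log(1/\delta)})$. Translation therefore replaces a Gaussian decay of the error in $\varepsilon$ by a decay of roughly $1/\varepsilon$.

(2) The proof of (a) uses only that the map applied before the noise is linear, has norm at most one, and has a mean of rank at most one. It thus also covers a translation followed by an independent blur or crop of norm at most one.

**Capacity under a spectral budget** Let $N^*(n,P,\delta)$ be the supremum of $N$ over schemes with spectral budget $P$ and $A_{\rm ex}\ge1-\delta$. The following is our main result (proof in Appendix D).

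**Theorem 2.** *Fix $\delta,\gamma\in(0,1)$ and the ratio $s/\sigma$. There are $P_0$ and $K$ such that, for all $P\ge P_0$ and all data with spectrum at most $s^2$,*
$$\log N^*(n,P,\delta)\le(1+\gamma)\,\frac{\delta}{1-\delta}\,\frac P2\qquad\text{for every }n,$$
$$\log N^*(n,P,\delta)\ge(1-\gamma)\,\frac{\delta}{1-\delta}\,\frac P2\qquad\text{for }n\ge P^K.$$

**Remarks.** (1) *Resolution eventually stops helping.* At any fixed $P$ the number of users is bounded independently of $d$, although the total distortion may grow like $\sqrt d$.

(2) *Capacity is proportional to the odds of failure.* The region $R_i$ is convex, so it also captures the centroid of the translates on which it succeeds. Apart from brightness, the centroid of all translates is zero. Discarding a $\delta$ fraction moves it by at most $\sqrt{\delta/(1-\delta)}$ standard deviations. This gives the upper bound. The construction shows that translations allow this displacement in exponentially many nearly orthogonal directions.

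**Capacity under a distortion budget** Now allow users to concentrate their power on any frequencies they like (proof in Appendix E).

**Theorem 3.** *Let $0<\delta\le1/32$.*

*(a) If the data have spectrum at most $s^2$ and $A_{\rm ex}\ge1-\delta$, then*
$$\log N\le C\left(1+\frac{s^2}{\sigma^2}+\min\Big\{\frac{\delta^2\varepsilon^2}{\sigma^2},\ \frac\varepsilon\sigma\sqrt{\delta\log d}+\log d\Big\}\right).$$

*(b) Let the data be $s$-sub-Gaussian, let $k\ge1$ be an integer, and let $2\le N\le(10^{-10}\delta^4d/k^3)^{k/4}$. There is a scheme with $\Pr(Y_i\in R_i)\ge1-\delta$ for every $i$ and*
$$\varepsilon\le182\,\nu\,\frac k\delta\sqrt{\log(2N/\delta)}.$$

The schemes constructed for Theorems 1–3 all have distinguishability at least $1-\delta$. None of the impossibility results needs this assumption.

## 3 Implementation

Both constructions start from frequencies $\omega_1,\omega_2,\dots\in\mathbb Z_n^2$ and the phases $\theta_j(t)=\omega_j\cdot t/n \bmod 1$. They also use an even trigonometric polynomial $h\ge0$ of degree less than $M$, with mean one, that is concentrated on a short arc. The function $1-h(\theta_j(t))$ has mean zero but is close to $1$ for most $t$. The parameters are set in the appendices.

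**Keys for a distortion budget.** Take $h$ with nonnegative Fourier coefficients $\hat h(\ell)$, and frequencies whose harmonics $\ell\omega_j$, $0<|\ell|<M$, are distinct and nonzero. Put
$$v_j(p)=d^{-1/2}\sum_{0<|\ell|<M}\hat h(\ell)^{1/2}\,e(\ell\theta_j(p)).$$
These real images are orthogonal to $\mathbf 1$, and
$$v_{j'}^TT_tv_j=\mathbb 1(j=j')\,\big(h(\theta_j(t))-1\big).\tag{3}$$
User $i$ receives a set $S_i$ of $k$ indices, and
$$X_i=X_0+w_i,\qquad w_i=a\sum_{j\in S_i}v_j,\qquad\phi_i=-\sum_{j\in S_i}v_j.\tag{4}$$

**Keys for a spectral budget.** Take $r$ frequencies. For $S\subset\{1,\dots,r\}$ with $1\le|S|\le m$, define
$$g_S(p)=\prod_{j\in S}\big(1-h(\theta_j(p))\big),\qquad F_S=\Big\{\sum_{j\in S}\ell_j\omega_j:\ 0<|\ell_j|<M\Big\}.$$
The frequencies are chosen so that all these sums are distinct and nonzero. Let $\Pi_S$ project onto the frequencies in $F_S$, and let $\Pi=\sum_S\Pi_S$. Let $u_S=\sqrt d\,\Pi_S\mathbb 1_{\{0\}}$, whose Fourier transform is the indicator of $F_S$. Since $\Pi_S$ commutes with translations,
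$$g_{S'}^TT_tu_S=\mathbb 1(S=S')\,\sqrt d\,g_S(t).\tag{5}$$
User $i$ receives signs $\xi_{iS}=\pm1$. For a weight $\beta\in(0,1)$ and $B^2=\sum_S\beta^{|S|}$, set
$$X_i=X_0-\Pi X_0+w_i,\qquad w_i=a\sum_S\xi_{iS}u_S,\qquad\phi_i=\frac1{B\sqrt d}\sum_S\xi_{iS}\beta^{|S|}g_S.\tag{6}$$

The products are what give the exact constant. With singletons alone, the same analysis yields $\log\frac1{1-\delta}$ in place of $\frac\delta{1-\delta}$.

**Generative models.** Both (4) and (6) append one affine layer to the root model. Replacing $w_i$ by $T_{t_0}w_i$ for a successful translation $t_0$ changes none of the guarantees, and makes $t=0$ one of the successful translations.

## 4 Consequences

We report no experiments. The following questions are answered by the theorems (proofs in Appendix F).

**What does a realistic number of keys cost, and how many are possible?**

**Corollary 1.** *Let the data be $s$-sub-Gaussian with $s/\sigma$ fixed, and require $A_{\rm ex}\ge1-\delta$ with $\delta\le1/32$.*

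*(i) Fix $K$. If $d$ and $N$ are large enough, $\delta\ge d^{-1/8}$ and $1/\delta\le N\le d^K$, then the least possible distortion is $\Theta(\sigma\sqrt{\log N}/\delta)$.*

*(ii) Fix $\delta$ and $\varepsilon^2/(\sigma^2d)>0$. For large $d$, the largest $N$ satisfies $c\,d^{1/3}\le\log N\le C\sqrt{d\log d}$.*

*The constants depend only on the fixed quantities.*

We have not determined the exponent of $d$ in (ii).

**Is the loss due to the translation or to the verifier?** It takes both.

**Proposition 2.** *Let the data be $s$-sub-Gaussian, and fix $P>0$ and $s/\sigma$. There is $\kappa>0$ such that, for large $d$, verifiers that search over translations attribute $\lfloor e^{\kappa d}\rfloor$ users exclusively, with spectral budget $P$ and error at most $e^{-\kappa d}$. Linear verifiers do the same if there is no translation.*

At a fixed spectral budget, the combination thus reduces $e^{\Omega(d)}$ users to $O(1)$.

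## 5 Related Work

**Attribution.** The protocol, the metrics (1) and (2), and robust training come from [1], whose sufficient conditions concern images without post-processing. Li et al. [5] determine how many tokens an unrestricted decoder needs to attribute exactly aligned sequences. We know of no earlier capacity bound for linear verifiers under random translation.

**Geometric attacks on watermarks.** Merhav [2] proves asymptotic optimality of exhaustive search, and Proposition 2 is a routine instance of that approach. Moulin and Malvar [3] optimize quadratic detectors against unknown delays. Su and Girod [6] motivate spectral constraints on watermarks by their resistance to filtering.

**Linear classifiers and invariance.** The first half of Proposition 1 is the averaging argument of Minsky and Papert [7]. Farrell et al. [8] show that the capacity of exactly invariant linear readouts is governed by the fixed subspace, which here is brightness. Theorem 2 quantifies what is gained when invariance may fail with probability $\delta$.

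**Borrowed tools.** Functions with restricted spectrum that take prescribed values outside a small set are familiar from Menshov-type theorems [9]. The products $g_S$ imitate the Hoeffding decomposition of the indicator of a product set. Nearly orthogonal signals with threshold decoding are the standard way to attain capacity per unit energy [10]. The impossibility proofs use Prékopa's theorem [11] and Maurey's covering lemma [12].

## 6 Conclusion

Under uniform translation and Gaussian noise, linear attribution pays for robustness with its error probability. For sub-Gaussian data in high dimension we found the optimal order of distortion at a given pairwise error. For data with bounded spectrum we found the asymptotic capacity under a large spectral budget. The exponent in Corollary 1(ii) is open.

The results concern one channel and translations over the whole image. Color channels and small translations leave a larger subspace intact, and our impossibility results do not apply to them. The constants in our constructions are far from practical.

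## 7 Broader Impact

Robustness to a random post-process should not be read as security. Our schemes fail on a small set of translations that an informed adversary can select, and Proposition 1 shows that such a set must exist once there are three users. Proposition 2 indicates that a registry expecting translations should search over them.

## A Proof of Proposition 1

The region $R_i$ is convex, so it contains $\mathbb E_tT_tx_i=\mu(x_i)\mathbf 1$. If $N\ge3$, one of these collinear points lies between two others. A half-space cannot contain that point and exclude both of the others. Hence $N\le2$.

For prime $n$, let $L_1,\dots,L_{n+1}$ be the lines through the origin of $\mathbb Z_n^2$. Put $x_i=\mathbb 1_{L_i}-\mathbf 1/n$, $\phi_i=-x_i$ and $b_i=1/2$. Then
$$\phi_j^TT_tx_i=1-|L_j\cap(L_i+t)|.$$
This is $0$ for $j\ne i$. It is $1$ for $j=i$, unless $t\in L_i$. ∎

## B Useful lemmas

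Write $p_i(w)=\Pr(w+\sigma Z\in R_i)$. All events $\Omega$ in this appendix are determined by $(z,t)$ and have positive probability.

**Lemma 1.** *If $p_i(T_tX_i)\ge\tau>0$ on $\Omega$, then $p_i(\mathbb E[T_tX_i\mid\Omega])\ge\tau$.*

*Proof.* By Prékopa's theorem [11], a convolution of log-concave functions is log-concave. Since $R_i$ is convex, $\log p_i$ is concave. Apply Jensen's inequality. ∎

**Lemma 2.** *Let $V=V(z)$ satisfy $\mathbb E|\hat V(\omega)|^2\le\lambda^2$ for all $\omega\ne0$, and let $\pi=\Pr(\Omega)$. Then*
$$\|\mathbb E[T_tV^\perp\mid\Omega]\|\le\lambda\sqrt{(1-\pi)/\pi}.$$

*Proof.* For a unit vector $u$, let $\zeta=u^TT_tV^\perp$. Orthogonality of characters in $t$ gives $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2=\sum_{\omega\ne0}|\hat u(\omega)|^2\,\mathbb E|\hat V(\omega)|^2\le\lambda^2.$$
By Cauchy–Schwarz, $\mathbb E[\zeta\mathbb 1_\Omega]=\mathbb E[\zeta(\mathbb 1_\Omega-\pi)]\le\lambda\sqrt{\pi(1-\pi)}$. Divide by $\pi$. ∎

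The next lemma shows that brightness, however large, is worth at most one bit.

**Lemma 3.** *Let $\tau\in(0,1)$, and let $y_0$ be an image. Suppose each user $i\in I$ has a point $w_i$ with $p_i(w_i)\ge\tau$ and $\|w_i^\perp-y_0\|\le\rho\sigma$. Then*
$$|I|\le\frac2{\Phi(\Phi^{-1}(\tau)-\rho)}.$$

*Proof.* Keep at least half of $I$, so that the numbers $\phi_i^T\mathbf 1$ are all nonnegative or all nonpositive. Put $\mu_i=\mu(w_i)$ and $D_i=R_i-\mu_i\mathbf 1$.

We claim that the retained sets $D_i$ are disjoint. Any two retained users can be labeled $i,j$ so that $(\mu_i-\mu_j)\phi_j^T\mathbf 1\ge0$. If $y\in D_j$, then
$$\phi_j^T(y+\mu_i\mathbf 1)\ge\phi_j^T(y+\mu_j\mathbf 1)>b_j.$$
So verifier $j$ accepts $y+\mu_i\mathbf 1$, and $y\notin D_i$.

By assumption, $\Pr(w_i^\perp+\sigma Z\in D_i)\ge\tau$. The Neyman–Pearson lemma, for two Gaussians with means at most $\rho\sigma$ apart, gives
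$$\Pr(y_0+\sigma Z\in D_i)\ge\Phi(\Phi^{-1}(\tau)-\rho).$$
These probabilities sum to at most one. ∎

We also use the Fejér kernel $K_M(\theta)=M^{-1}(\sin\pi M\theta/\sin\pi\theta)^2$. It is nonnegative, has Fourier coefficients $(1-|\ell|/M)_+$, and satisfies
$$K_M(\theta)\le\frac1{4M|\theta|^2}.\tag{7}$$

## C Proof of Theorem 1

**(a)** The average of $e_{ij}$ is at most $2\delta$. So some three users have $\sum e_{ij}\le12\delta$, where the sum is over their six ordered pairs. Let $e_{ij}(z)$ denote the errors conditional on $z$. Two applications of Markov's inequality give a single latent $z$ at which, for these three users,
$$\sum e_{ij}(z)\le36\delta,\qquad\sum\|\Delta_i(z)\|^2\le9\varepsilon^2.$$

Let $x_i=G_i(z)$, and let $i$ be the user of median brightness among the three. Since $e_{ij}(z)<1$, we have $\phi_i\ne0$, and we rescale so that $\|\phi_i\|=1$. One of the other two users, $j$, satisfies $(\mu(x_i)-\mu(x_j))\,\phi_i^T\mathbf 1\le0$. Therefore
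$$\psi(t)=\phi_i^TT_t(x_i-x_j)/\sigma$$
has $\mathbb E_t\psi\le0$. Also $|\psi|\le\|\Delta_i(z)-\Delta_j(z)\|/\sigma\le5\varepsilon/\sigma$.

Given $t$, the two errors in $e_{ij}(z)$ are $\Phi(-u)$ and $\Phi(u-\psi(t))$ for some real $u$. One of the two arguments is at least $-\psi(t)/2$. Hence
$$\mathbb E_t\Phi(-\psi/2)\le36\delta.$$
Put $q=2\Phi^{-1}(1-72\delta)>0$. Markov's inequality gives $\Pr(\psi\le0)\le72\delta$ and $\Pr(\psi\le q)\le1/2$. Consequently,
$$q/2\le\mathbb E\psi_+\le\mathbb E\psi_-\le72\delta\cdot5\varepsilon/\sigma.$$
This is the first inequality. The second follows from the Gaussian tail estimate, as $72\delta\le0.36$.

**(b)** Apply Theorem 3(b) with error $\delta/2$, $k=4$ and $N'=\lceil2/\delta\rceil$ users. Its hypothesis holds for $d\ge C\delta^{-5}$, and the distortion is as claimed.

Assign the $N$ users to these $N'$ keys and models as evenly as possible. The fraction of ordered pairs sharing a key is at most $\lfloor(N-1)/N'\rfloor/(N-1)\le\delta/2$. Such pairs have $e_{ij}=1$, and all others have $e_{ij}\le\delta$. Thus $1-A\le3\delta/4$. ∎

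## D Proof of Theorem 2

**Upper bound.** Fix $\tau\in(0,1/2)$ so small that $\delta'=\delta/(1-\tau)^2<1$. By Markov's inequality, at least $\tau N$ users have error at most $\delta/(1-\tau)$. For each of them, the event $\Omega_i=\{p_i(T_tX_i)\ge\tau\}$ has probability at least $1-\delta'$.

Let $w_i=\mathbb E[T_tX_i\mid\Omega_i]$. By Lemma 1, $p_i(w_i)\ge\tau$. By Minkowski's inequality, $X_i$ has spectrum at most $(\sigma\sqrt P+s)^2$. Lemma 2 then gives $\|w_i^\perp\|\le\rho\sigma$ with
$$\rho=\Big(\sqrt P+\frac s\sigma\Big)\sqrt{\frac{\delta'}{1-\delta'}}.$$
Lemma 3 with $y_0=0$ yields, for every $n$ and $P$,
$$N\le\frac2{\tau\,\Phi(\Phi^{-1}(\tau)-\rho)}.$$
As $P\to\infty$, the logarithm of the right side is $(1+o(1))\frac{\delta'}{1-\delta'}\frac P2$. Taking $\tau$ small proves the bound.

**Lower bound.** We use construction (6). Fix $\eta\in(0,1/5)$, an integer $m\ge1$, and $\lambda>0$ with $1-e^{-\lambda}<\delta$. Set
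$$r=\lceil P^2\rceil,\quad\alpha=\frac\lambda r,\quad\beta=(1-\eta)\alpha,\quad M=\Big\lceil\frac m{\eta^3\alpha^2}\Big\rceil,\quad a=\sigma\sqrt P-s.$$
Assume $n\ge P^{6m+5}$. All limits are taken as $P\to\infty$, uniformly in such $n$.

*Step 1: the bump.* Let $h$ be the convolution of $K_M$ with the uniform density on $[-\beta/2,\beta/2]$. Then $0\le h\le1/\beta$ and $\int h=1$, so
$$\int(1-h)^2=\int h^2-1\le1/\beta.$$
If $|\theta|\ge\alpha/2$, then $\theta$ is at distance at least $\eta\alpha/2$ from that interval. By (7), $h(\theta)\le1/(M\eta^2\alpha^2)\le\eta/m$.

Define the good translations by
$$\Omega=\{t:\ |\theta_j(t)|\ge\alpha/2\text{ for all }j\le r\}.$$
For $t\in\Omega$ and every $S$ with $1\le|S|\le m$,
$$1-\eta\le g_S(t)\le1.\tag{8}$$

*Step 2: the frequencies.* Draw $\omega_1,\dots,\omega_r$ independently and uniformly from $\mathbb Z_n^2$. If $t$ has order $q$, the phases $\theta_j(t)$ are independent and uniform on the $q$ multiples of $1/q$. Each satisfies $|\theta_j(t)|<\alpha/2$ with probability at most $\alpha+1/q$. At most $r^6$ translations have order at most $r^2$. Therefore
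$$\mathbb E\,|\Omega|/d\ge(1-r^6/d)(1-\alpha-r^{-2})^r\longrightarrow e^{-\lambda}.$$

The sums defining the sets $F_S$ are distinct and nonzero unless $\sum_j\ell_j\omega_j=0$ for some nonzero integer vector $\ell$ with at most $2m$ nonzero entries, each of size less than $2M$. There are at most $(4Mr)^{2m}$ such vectors. Conditioning on all but one frequency shows that each gives a relation with probability at most $(2M/n)^2$. Since $M=O(P^4)$, the total probability is $O(P^{12m+8}/n^2)=o(1)$.

As $|\Omega|/d\le1$, we can fix frequencies with no such relation and with $|\Omega|/d\ge e^{-\lambda}-o(1)$.

*Step 3: the norms.* The sets $F_S$ are disjoint. By Parseval's identity,
$$\|g_S\|^2=d\Big(\int(1-h)^2\Big)^{|S|}\le d\beta^{-|S|}.$$
Hence $\|\phi_i\|\le1$. The perturbation $\Delta_i=w_i-\Pi X_0$ has power at most $(a+s)^2=P\sigma^2$ at each frequency. Finally,
$$B^2=\sum_{q=1}^m\binom rq\beta^q\longrightarrow\sum_{q=1}^m\frac{((1-\eta)\lambda)^q}{q!}=:B_*^2.$$

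*Step 4: the signs.* Let $N=\lfloor\exp((1-5\eta)^2a^2B^2/2\sigma^2)\rfloor$, and draw the signs independently and uniformly. For $i\ne i'$, Hoeffding's inequality and $\sum_S\beta^{2|S|}\le\beta B^2$ give
$$\Pr\Big(\sum_S\xi_{iS}\xi_{i'S}\beta^{|S|}>\eta B^2\Big)\le\exp\Big(-\frac{\eta^2B^2}{2\beta}\Big).$$
The exponent has order $P^2$, whereas $\log N=O(P)$. By a union bound, we can fix signs for which none of these events occurs.

*Step 5: the error.* The keys lie in the range of $\Pi$, so the term $X_0-\Pi X_0$ contributes nothing to the scores. By (5),
$$\phi_{i'}^TT_tX_i=\frac aB\sum_S\xi_{iS}\xi_{i'S}\beta^{|S|}g_S(t).$$
For $t\in\Omega$, (8) and Step 4 show that this is at least $(1-\eta)aB$ when $i'=i$, and at most $2\eta aB$ otherwise.

Give every verifier the bias $(1-2\eta)aB$. The noise in each score is Gaussian with variance at most $\sigma^2$. Thus
$$\Pr(Y_i\notin R_i)\le1-\frac{|\Omega|}d+e^{-\eta^2a^2B^2/2\sigma^2}+Ne^{-(1-4\eta)^2a^2B^2/2\sigma^2}\le1-e^{-\lambda}+o(1).$$
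This is less than $\delta$ for large $P$. The score of $Y_0$ has second moment at most $\nu^2$, so each verifier accepts $Y_0$ with probability $O(1/P)$. This gives the claimed distinguishability.

We have obtained $\log N/P\to(1-5\eta)^2B_*^2/2$. Let $\eta\to0$, $m\to\infty$ and $\lambda\uparrow\log\frac1{1-\delta}$. Then $B_*^2\to\frac\delta{1-\delta}$, so some fixed choice of $\eta,m,\lambda$ gives the factor $1-\gamma$. ∎

## E Proof of Theorem 3

**(a)** At least $N/2$ users have error at most $2\delta$. Fix one such user $i$. Let $\mathcal Z$ be the set of latents at which the conditional error is at most $8\delta$ and $\|\Delta_i\|\le2\varepsilon$. Then $\Pr(\mathcal Z)\ge1/2$.

For $z\in\mathcal Z$, the set $E_z=\{t:\ p_i(T_tG_i(z))<1/2\}$ has density at most $16\delta\le1/2$. Let $\Omega=\{z\in\mathcal Z,\ t\notin E_z\}$, so that $\Pr(\Omega)\ge\Pr(\mathcal Z)/2\ge1/4$.

By Lemma 1, $w_i=\mathbb E[T_tX_i\mid\Omega]$ has $p_i(w_i)\ge1/2$. Write
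$$w_i^\perp=u+v,\qquad u=\mathbb E[T_t\Delta_i^\perp\mid\Omega],\qquad v=\mathbb E[T_tX_0^\perp\mid\Omega].$$
Lemma 2 gives $\|v\|\le2s$. Since $T_t\Delta_i^\perp$ averages to zero over $t$ for each $z$,
$$u=-\frac{\mathbb E\big[\mathbb 1(z\in\mathcal Z,\ t\in E_z)\,T_t\Delta_i^\perp\big]}{\Pr(\Omega)}.\tag{9}$$
Thus $\|u\|\le2\cdot16\delta\cdot2\varepsilon=64\delta\varepsilon$.

Apply Lemma 3 with $\tau=1/2$, $y_0=0$ and $\rho=(64\delta\varepsilon+2s)/\sigma$. Since $-\log\Phi(-\rho)\le C(1+\rho^2)$, this proves the bound with the first term of the minimum.

For the second term, put $m_z(\omega)=\mathbb E_t[\mathbb 1(t\in E_z)\,e(-\omega\cdot t/n)]$. Parseval's identity gives $\sum_\omega|m_z(\omega)|^2\le16\delta$. By (9) and Cauchy–Schwarz,
$$\sum_\omega|\hat u(\omega)|\le2\cdot2\varepsilon\sqrt{16\delta}=16\varepsilon\sqrt\delta=:L.$$
The coordinates of $u$ in the real orthonormal Fourier basis also have $\ell_1$ norm at most $L$.

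Maurey's lemma [12] states that, for each integer $k\ge1$, the $\ell_1$ ball of radius $L$ in $\mathbb R^d$ is covered by $(2d+1)^k$ Euclidean balls of radius $L/\sqrt k$. Group the users by a ball containing their vector $u$, and apply Lemma 3 to each group. This gives
$$\log N\le k\log(2d+1)+C\Big(1+\frac{s^2}{\sigma^2}+\frac{L^2}{k\sigma^2}\Big).$$
Take $k=1+\lfloor L/(\sigma\sqrt{\log d})\rfloor$.

**(b)** We use construction (4), with
$$\alpha=\frac\delta{8k},\qquad M=\Big\lceil\frac{1536k}{\delta^2}\Big\rceil,\qquad W=\frac4\alpha=\frac{32k}\delta.$$
The hypothesis on $N$ forces $n>10^5k^{3/2}/\delta^2$. In particular, $n\ge2M$ and $n\alpha\ge1$.

*Step 1: the bump.* Let $h$ be the convolution of $K_M$ with the triangular density on $[-\alpha/4,\alpha/4]$. Then $h\ge0$, $\hat h\ge0$ and $h(0)\le W$. By (3), $\|v_j\|^2\le W$.

For $|\theta|\ge\alpha/2$, (7) gives $h(\theta)\le1/(M|\theta|^2)$. So if $\theta$ is uniform on the multiples of $1/n$,
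$$\Pr(|\theta|<\alpha/2)\le2\alpha,\qquad\mathbb E\big[h(\theta)\mathbb 1(|\theta|\ge\alpha/2)\big]\le\frac2M\Big(\frac4{n\alpha^2}+\frac2\alpha\Big)\le\frac{12}{M\alpha}.\tag{10}$$

*Step 2: the frequencies.* Let the $\omega_j$ be all coprime pairs in $\{1,\dots,J\}^2$, where $J=\lfloor n/2M\rfloor$. Their number $Q$ satisfies
$$Q\ge J^2\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ge\frac{J^2}2\ge\frac d{32M^2}.$$
Their harmonics with $0<|\ell|<M$ are distinct nonzero integer vectors in $(-n/2,n/2)^2$, so they remain distinct and nonzero modulo $n$. By coprimality, each $\theta_j(t)$ is uniform on the multiples of $1/n$.

*Step 3: the sets.* We have $Q/16k\ge10^{-10}\delta^4d/k^3>1$. A random $k$-subset of $\{1,\dots,Q\}$ meets a fixed one in more than $k/4$ elements with probability at most
$$2^k(k/Q)^{k/4}=(16k/Q)^{k/4}.$$
Greedy selection therefore gives $N$ sets $S_i$ with pairwise intersections at most $k/4$.

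*Step 4: the error.* By (3),
$$\phi_{i'}^TT_tw_i=a\sum_{j\in S_i\cap S_{i'}}\big(1-h(\theta_j(t))\big).$$
For $i'\ne i$ this is at most $ak/4$ for every $t$, because $h\ge0$. For $i'=i$ it is at least $3ak/4$, unless $\sum_{j\in S_i}h(\theta_j(t))>k/4$. By (10), a union bound and Markov's inequality, this exception has probability at most
$$2k\alpha+\frac{48}{M\alpha}\le\frac\delta2.$$

Set $b_i=ak/2$ and $a^2=32\nu^2W\log(2N/\delta)/k$. Each variable $\phi_{i'}^T(T_tX_0+\sigma Z)$ is sub-Gaussian with variance proxy $\nu^2kW$. It reaches $ak/4$ in a prescribed direction with probability at most
$$\exp\Big(-\frac{a^2k}{32\nu^2W}\Big)=\frac\delta{2N}.$$
A union bound over the verifiers gives $\Pr(Y_i\notin R_i)\le\delta$. The same tail bound shows that each verifier accepts $Y_0$ with probability at most $\delta/2N$. Finally,
$$\varepsilon\le a\sqrt{kW}=\sqrt{32}\,\nu W\sqrt{\log(2N/\delta)}\le182\,\nu\,\frac k\delta\sqrt{\log(2N/\delta)}.\qquad∎$$

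## F Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* For (i), the first term of the minimum in Theorem 3(a) gives $\varepsilon\ge c\sigma\sqrt{\log N}/\delta$ once $N$ is large in terms of $s/\sigma$. Conversely, take $k=\lceil16K\rceil$ in Theorem 3(b). Since $\delta^4d\ge\sqrt d$, it admits at least $d^{k/16}\ge d^K$ users for large $d$. The condition $N\ge1/\delta$ gives $\log(2N/\delta)\le3\log N$.

For (ii), the upper bound is the second term of the minimum. For the lower bound, take $k=\lfloor\kappa d^{1/3}\rfloor$ and $N=2^k$ in Theorem 3(b). If $\kappa$ is a small enough constant, then $10^{-10}\delta^4d/k^3\ge16$, and the distortion $O(\nu k^{3/2}/\delta)$ is within the budget. ∎

*Proof of Proposition 2.* Put $a=\sigma\sqrt P$ and $d'=d-1$. Let $\Delta_i=w_i$ have independent coordinates $\pm a$ in the real orthonormal Fourier basis of $\mathbf 1^\perp$. Then $|\hat w_i(\omega)|=a$ for all $\omega\ne0$.

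For $i\ne j$, Hoeffding's inequality gives
$$\Pr\big(w_j^TT_tw_i>a^2d'/2\big)\le e^{-d'/8}.$$
If $dN^2e^{-d'/8}<1$, we can fix the $w_i$ so that this event occurs for no $t$ and no $i\ne j$.

Let verifier $j$ accept $y$ when $\max_u(T_uw_j)^Ty>3a^2d'/4$. A union bound over verifiers and translations bounds the error by
$$Nd\exp\big(-a^2d'/32\nu^2\big).$$
For small $\kappa$ and $N=\lfloor e^{\kappa d}\rfloor$, the condition on $N$ holds and this error is at most $e^{-\kappa d}$. Without translation, use only $u=0$, which makes the verifier linear. ∎
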